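\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatname{algorithm}{Auction}
\renewcommand\qedsymbol{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{\tt Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{\operatorname{rev}}

\title{Tiered Auctions with Online Supply:\\
A Logarithmic Number of Swaps per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, Totschnig and Vetta model a carbon offset market by $L$ tiers of quality. Each bidder has a minimum acceptable quality, is indifferent to quality above it, and has decreasing marginal valuations. Their tiered clinching auction sells a supply that is already on hand, but offsets are issued over time. We let items arrive one at a time and ask for a good allocation after every arrival. The seller must then sometimes swap a delivered item for another, and we determine, up to a constant factor, how often. A deterministic sealed-bid auction maintains the VCG outcome with at most $2\lceil\log_2L\rceil$ swaps at any arrival, and at most $\lceil\log_2L\rceil$ per item on average. No efficient rule can guarantee an average below $\frac12\lfloor\log_2L\rfloor$. A randomized auction with a small buffer pool obtains a $1-\eps$ fraction of the optimal welfare in expectation, for any arrival sequence fixed in advance. It averages $O(\log(1/\eps))$ swaps per item, whatever the number of tiers, and is truthful when the bidders' tiers are known. For $\eps\le1/32$, the combined bound of $O(\log\min\{L,1/\eps\})$ swaps per item is optimal, even among randomized rules that ignore incentives and know the future supply.
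\end{abstract}

\section{Introduction}

The tiered clinching auction of Davis, Totschnig and Vetta~\cite{DTV} extends the clinching auction of Ausubel~\cite{Ausubel} to goods that are ranked on a common scale of quality. When a bidder clinches, she is handed the worst remaining item that she accepts. This keeps the better items for the bidders who need them, and it relies on the seller having the whole supply in front of her.

Suppose instead that the supply arrives gradually. If a premium item comes first, it may well go to a bidder who would have been content with less. When an ordinary item arrives later, the seller would like to exchange the two and pass the premium item to a more demanding bidder. The first bidder has no reason to object, as she is indifferent between the two items. One such \emph{swap} can require another, however, and a single arrival might disturb holdings in every tier. How many swaps does it take to keep a tiered market efficient?

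We show that the answer is $\Theta(\log L)$ per item in a market with $L$ tiers. If a small fraction $\eps$ of the welfare may be lost in expectation, the answer is $\Theta(\log\min\{L,1/\eps\})$. Both bounds are attained by auctions in which bidders report their valuations truthfully. If bidders could accept arbitrary intervals of qualities, exact efficiency would need $\Omega(L)$ swaps per item.

\subsection{Background: Issuing and Exchanging Offsets}

An offset project receives credits as its emission reductions are verified, often over many years. Thus neither the amount nor the quality of future supply is known when buyers first come to market. A credit is held in a registry account and can be transferred until it is retired. Replacing one credit by another of acceptable quality is therefore possible, but each replacement is a transaction that the buyer must record and check. We study holdings before retirement, and treat the number of replacements as the cost to be minimized.

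Crediting programs also withhold a share of the credits from some projects in a \emph{buffer pool}, as insurance against events such as forest fires~\cite{Badgley}. We borrow this device for a different purpose. In our second auction a small pool of unsold items serves to cut chains of swaps short.

\subsection{Background: Online Auctions and Recourse}

Auctions with an online supply of identical items have been studied by Mahdian and Saberi~\cite{MS}, by Babaioff et al.~\cite{BBR}, and, for clinching with budgets, by Goel et al.~\cite{GMP}. Heterogeneous items are much harder when assignments are final. Devanur et al.~\cite{DSS} rule out any finite approximation to the welfare by deterministic, truthful and individually rational mechanisms, even for unit-demand bidders. Feldman et al.~\cite{FFLMR} study when constant factors are achievable for unit-demand bidders who value all their acceptable items equally. Without swaps, exact efficiency is impossible already with two tiers (Example~\ref{ex:two}).

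In online matching, the number of changes to earlier assignments is called the \emph{recourse}; see Grove et al.~\cite{GKKV}. Bernstein et al.~\cite{BHR} maintain a maximum cardinality bipartite matching under $q$ arrivals on one side with amortized recourse $O(\log^2q)$. Their algorithm may augment to the nearest free vertex. An efficient auction has no such freedom, since the valuations dictate who must be served next, and no polylogarithmic bound holds for general acceptable sets (Example~\ref{ex:path}). For $(1-\eps)$-approximate weighted matchings in general graphs, the recourse bounds of Solomon and Solomon~\cite{SS} and Bernstein et al.~\cite{BCDLST} are at least linear in $1/\eps$, and do not take incentives into account. For tiered markets we obtain a logarithmic dependence on $1/\eps$, with a truthful auction.

Two earlier papers are close to ours in technique. Gupta et al.~\cite{GKS} maintain a $3$-approximate minimum cost matching on a line with logarithmic amortized recourse. They view matched pairs as arcs, and cancel a new backward arc against forward arcs that reach as far as possible. The chains in our second auction are a variant of this idea. Bender et al.~\cite{BFFFG} schedule unit jobs in time windows, letting constrained jobs displace flexible ones. With $q$ jobs they need $O(\log^*q)$ reallocations per insertion or deletion, provided that capacity exceeds demand by a sufficiently large constant factor. We can afford only an $\eps$ fraction of spare capacity.

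We also use three known tools: a range-minimum tree, a sum-of-logarithms potential in the manner of Sleator and Tarjan~\cite{ST}, and the bit-reversal permutation. The last is a classical hard input for search trees~\cite{Wilber}. Our lower bound pairs it with its mirror image. Ellenberg et al.~\cite{ELPSW} recently showed that these same two permutations of $2^m$ elements bound an interval in the Bruhat order that is a hypercube of dimension $m2^{m-1}$. That number reappears here as a count of unavoidable swaps.

\subsection{The Model}

The bidders are as in~\cite{DTV}. There are $L\ge2$ tiers of quality, from $1$ (lowest) to $L$ (highest). Bidder $i$ has a tier $\ell(i)$ and accepts exactly the items of quality at least $\ell(i)$. She has marginal valuations $u_i(1)\ge u_i(2)\ge\dots\ge0$, finitely many of which are positive. A bundle containing $k$ acceptable items is worth $u_i(1)+\dots+u_i(k)$ to her, and her utility is this value minus her payment. Valuations are private. Tiers are known to the seller, except where we say otherwise in Section~\ref{sec:incentives}.

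Bids are submitted once, at the start. At each time $t=1,2,\dots$ one item arrives and its quality is revealed. The sequence of qualities is fixed in advance, but the seller knows neither the sequence nor its length. After each arrival she chooses an allocation of the items so far, possibly leaving some unallocated.

\begin{definition}
A \emph{swap} occurs at time $t$ for each item that some bidder holds at time $t-1$ and no longer holds at time $t$.
\end{definition}

In our auctions a bidder who gives up an item receives an acceptable replacement at once, so the value of her bundle never falls. Our lower bound does not assume this.

Let $\OPT_t$ be the optimal welfare from the first $t$ items. An allocation rule is \emph{$(1-\eps)$-efficient} if, on every instance and at every time $t$, its expected welfare is at least $(1-\eps)\OPT_t$. It is \emph{efficient} if this holds with $\eps=0$.

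The seller also keeps an account $P_i(t)$, the total that bidder $i$ owes if the supply ends at time $t$. An account may decrease, since new supply makes items cheaper. The auction is \emph{truthful} if sincere bidding maximizes each bidder's utility at time $t$ for every $t$, every arrival sequence, all bids of the others, and every outcome of the auction's coin tosses.

\subsection{Results and Overview}

In Section~\ref{sec:growing} we recall the efficient outcome of a tiered market and see how it changes with the supply. In Section~\ref{sec:dyadic} we present the \emph{dyadic swap auction}. It is deterministic and efficient. It makes at most $2\lceil\log_2L\rceil$ swaps at each arrival, and at most $t\lceil\log_2L\rceil$ in the first $t$ arrivals (Theorem~\ref{thm:dyadic}).

In Section~\ref{sec:buffer} we present the randomized \emph{buffer pool auction}. For $0<\eps\le1/2$, it is $(1-\eps)$-efficient and makes $O(t\log(1/\eps))$ swaps in the first $t$ arrivals (Theorem~\ref{thm:buffer}). The hidden constant is absolute: it does not depend on the number of tiers, the number of bidders or the range of the valuations.

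In Section~\ref{sec:lower} we prove that an efficient rule can be forced to average $\frac12\lfloor\log_2L\rfloor$ swaps per item. For $\eps\le1/32$, a $(1-\eps)$-efficient rule can be forced to average $\Omega(\log\min\{L,1/\eps\})$ swaps per item in expectation (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). These bounds hold on arbitrarily long sequences, even if the rule is told the sequence beforehand.

Finally, in Section~\ref{sec:incentives} we show that both auctions are truthful. The first remains truthful when tiers are private.

\section{The Tiered Market with a Growing Supply}\label{sec:growing}

We treat each marginal valuation as a separate claim to one item, and give it the tier of its bidder. List the positive valuations in decreasing order, breaking ties first by bidder and then by position in that bidder's sequence. At the end of the list place an unlimited number of \emph{dummy} valuations of value $0$ and tier $1$. An item held by a dummy stays with the seller.

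For a set $W$ of valuations and a set $S$ of items, write $W(\ge\tau)$ and $S(\ge\tau)$ for the numbers of their members in tiers $\tau$ and above, and similarly for other ranges of tiers. By Hall's theorem, $W$ can be matched to distinct acceptable items of $S$ if and only if
\[
W(\ge\tau)\le S(\ge\tau)\qquad\text{for all }1\le\tau\le L.
\]
We then call $W$ \emph{feasible} for $S$. Scan the list, and accept each valuation that keeps the accepted set feasible. The accepted valuations are the \emph{winners} for $S$.

The feasible sets form a transversal matroid, so this greedy scan maximizes the total value. Each bidder's winners are an initial segment of her valuations, and because of the dummies there are exactly $|S|$ winners. Hence any perfect matching of the winners to acceptable items is an efficient allocation. When valuations are distinct, the quantities won are those of the tiered clinching auction, which is shown in~\cite{DTV} to be efficient and to charge VCG prices.

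The following monotonicity property is standard for matchings. We include the short proof.

\begin{lemma}\label{lem:one}
Adding one item to the supply adds exactly one winner and removes none.
\end{lemma}
\begin{proof}
Let the new item have quality $s$, and run the scans for the old and the new supply side by side. In either scan, the \emph{room} at tier $\tau$ is the supply in tiers $\tau$ and above, minus the number of valuations accepted so far in those tiers. A valuation of tier $\ell$ is accepted exactly when there is positive room at every $\tau\le\ell$.

While the scans agree, the new scan has one more unit of room at each $\tau\le s$, and the same room elsewhere. They must disagree at some point, as they accept different numbers of valuations. So the first disagreement is at a valuation $w$, say of tier $\ell$, that only the new scan accepts. The old scan has no room at some tier $\tau^*\le\ell$, and necessarily $\tau^*\le s$.

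Once $w$ is accepted, the scans have equal room at every $\tau\le\tau^*$, and neither has room at $\tau^*$. From then on both reject all valuations of tier at least $\tau^*$, and they make the same decisions on those of lower tier.
\end{proof}

So no bidder ever has to reduce her quantity. The difficulty is that the new winner need not accept the new item.

\begin{example}\label{ex:two}\ \\
$\blacktriangleright$ Red has tier $1$ and values one item at $5$. Blue has tier $2$ and values one item at $3$. An item of quality $2$ arrives, and efficiency requires that Red receive it. Then an item of quality $1$ arrives. The new winner is Blue, who cannot use it. The seller must give the new item to Red and move the first item to Blue.\hfill$\blacktriangleleft$
\end{example}

The next example steps just outside the model, to show what can happen when acceptable sets are not nested.

\begin{example}\label{ex:path}\ \\
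$\blacktriangleright$ For $1\le j<L$, let bidder $j$ value one item at $L+1$ and accept only the qualities $j$ and $j+1$. Red accepts only quality $1$, and her positive valuations are $L,L-2,\dots$. Blue accepts only quality $L$, and her positive valuations are $L-1,L-3,\dots$. One item of each quality arrives, followed by $L-1$ items whose qualities alternate $1,L,1,L,\dots$.

Consider time $L-1+k$, where $1\le k\le L$. An efficient allocation serves every bidder $j$, and gives $\lceil k/2\rceil$ items to Red and $\lfloor k/2\rfloor$ to Blue. If $k$ is odd, Red needs all the items of quality $1$, so each bidder $j$ must hold quality $j+1$. If $k$ is even, Blue needs all the items of quality $L$, so each bidder $j$ must hold quality $j$. Thus $2L-1$ arrivals force at least $(L-1)^2$ swaps.

The welfare is always an integer smaller than $2L^2$. So the same swaps are forced on any deterministic $(1-\eps)$-efficient rule with $\eps=1/(2L^2)$. This is $\Omega(\eps^{-1/2})$ swaps per item.\hfill$\blacktriangleleft$
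\end{example}

\section{The Dyadic Swap Auction}\label{sec:dyadic}

Let $S_t$ consist of the first $t$ items, and let $W_t$ be the winners for $S_t$. Our task is to maintain a perfect matching between them that changes slowly. We use the nested submarkets of~\cite{DTV}, where $\mathcal M_x$ contains the items and bidders in tiers $x$ and below. The number of items that $\mathcal M_x$ must \emph{import} from higher tiers is
\[
\varphi_t(x)=W_t(\le x)-S_t(\le x)=S_t(>x)-W_t(>x)\ \ge\ 0.
\]
In particular $\varphi_t(0)=\varphi_t(L)=0$. Suppose that the item at time $t$ has quality $s$ and the new winner has tier $\ell$. Then the imports rise by one for $\ell\le x<s$, fall by one for $s\le x<\ell$, and are otherwise unchanged. So each arrival adds $+1$ or $-1$ to $\varphi$ on a single, possibly empty, interval.

\subsection{Routing the Imports}

Let $H=\lceil\log_2L\rceil$. Repeatedly halving the interval $\{1,\dots,L-1\}$ gives a binary tree of intervals of height at most $H$, whose leaves are the singletons. For a node $I$, let $m_t(I)=\min_{x\in I}\varphi_t(x)$. Define the \emph{load} of $I$ by
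\[
c_t(I)=
\begin{cases}
m_t(I)&\text{if $I$ is the root,}\\
m_t(I)-m_t(I')&\text{if $I$ has parent $I'$.}
\end{cases}
\]
The loads are non-negative integers, and by telescoping $\sum_{I\ni x}c_t(I)=\varphi_t(x)$.

Now form a network whose vertices are the tiers. For each node $I=\{a,\dots,b\}$ it has an arc from tier $b+1$ down to tier $a$, which carries $c_t(I)$ units of flow. The net outflow at tier $y$ is $\varphi_t(y-1)-\varphi_t(y)$. This is the number of items of quality $y$ minus the number of winners of tier $y$.

\begin{definition}
A \emph{routing} at time $t$ is a perfect matching between $S_t$ and $W_t$, together with a path for each pair. The path leads from the quality of the item to the tier of the winner, and may have no arcs. Exactly $c_t(I)$ of the paths use the arc of $I$.
\end{definition}

All arcs point downwards, so every winner in a routing accepts her item. Auction~\ref{alg:dyadic} maintains a routing, and breaks a pair only when the load of one of its arcs falls.

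\begin{algorithm}[ht]
\caption{The Dyadic Swap Auction}\label{alg:dyadic}
\begin{algorithmic}[1]
\State Collect the bids and start with the empty routing.
\For{$t=1,2,\dots$}
  \State Receive an item, find the new winner, and compute the loads $c_t$.
  \State For each $I$ with $c_t(I)<c_{t-1}(I)$, mark one pair whose path uses the arc of $I$.
  \State Break all marked pairs and delete their paths.
  \State Subtract the surviving paths from the flow $c_t$.
  \State Decompose what remains into paths from unmatched items to unmatched winners.\label{line:decompose}
  \State Match the two ends of each new path.
  \State Set each account $P_i(t)$ to the VCG payment for the supply $S_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:four}\ \\
$\blacktriangleright$ Let $L=4$. Red, Blue, Green and Grey each want one item. Their values are $4,3,2,1$ and their tiers are $1,3,2,4$, respectively. Items arrive with qualities $4,2,3,1$. The table shows the arcs with positive load and the quality that each bidder holds.
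\begin{center}
\begin{tabular}{c|c|c|cccc|c}
$t$&Imports&Loaded arcs&Red&Blue&Green&Grey&Swaps\\\hline
1&$(1,1,1)$&$4\to1$&4&&&&0\\
2&$(1,0,1)$&$4\to3$, $2\to1$&2&4&&&1\\
3&$(1,1,1)$&$4\to1$&4&3&2&&2\\
4&$(0,0,0)$&none&1&3&2&4&1
\end{tabular}
\end{center}
At time $3$ the seller could simply have given the new item to Green. She would then have needed three swaps at time $4$. The auction does some of that work early.\hfill$\blacktriangleleft$
\end{example}

\subsection{The Dyadic Swap Auction Makes Few Swaps}

An arrival may change the imports of every submarket, but it changes few loads.

\begin{lemma}\label{lem:loads}
At each arrival at most $2H$ loads change, and each changes by one.
\end{lemma}
\begin{proof}
Let $J$ be the interval on which the imports change. Every minimum $m(I)$ either stays fixed or moves by one, and all that move do so in the same direction. In particular, the load of the root changes by at most one.

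Take an internal node $I$ with children $A$ and $B$, and let $d=m(A)-m(B)$. Then $c(A)=\max\{d,0\}$ and $c(B)=\max\{-d,0\}$. The integer $d$ changes by at most one. So at most one of these two loads changes, and only by one.

Moreover, $d$ is unchanged if $I$ is contained in $J$ or disjoint from it. Any other node contains an endpoint of $J$. There are at most two such nodes at each depth, and at most one at depth $0$. Internal nodes have depth at most $H-1$, so they account for at most $2H-1$ changes. The load of the root accounts for at most one more.
\end{proof}

\begin{theorem}\label{thm:dyadic}
Under sincere bidding, the dyadic swap auction is efficient. It makes at most $2\lceil\log_2L\rceil$ swaps at each arrival, and at most $t\lceil\log_2L\rceil$ swaps in the first $t$ arrivals.
\end{theorem}
\begin{proof}
Assume that we have a routing at time $t-1$. By Lemma~\ref{lem:loads}, no load falls by more than one. Hence at most $c_t(I)$ of the surviving paths use the arc of $I$, and subtracting them leaves a non-negative integer flow. Its net outflow at each tier is the number of unmatched items there minus the number of unmatched winners there. The network is acyclic, so this flow decomposes into paths, some possibly without arcs, that pair the unmatched items with the unmatched winners. Thus line~\ref{line:decompose} succeeds, and we obtain a routing at time $t$. It gives every member of $W_t$ an acceptable item, so it is efficient.

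Only a marked pair can give rise to a swap. So the number of swaps at time $t$ is at most the number of loads that fall, which is at most $2H$. In the first $t$ arrivals there are at most $2Ht$ unit changes of load. Loads start at zero and are never negative, so at most half of these changes are decreases.
\end{proof}

\section{The Buffer Pool Auction}\label{sec:buffer}

We now give up a fraction $\eps\in(0,1/2]$ of the welfare in order to remove the dependence on $L$. An arbitrary near-optimal allocation need not be compatible with truthful payments. So we shrink the supply, in a way that ignores the bids, and serve exactly the winners for the smaller supply.

\subsection{Listed Items and Buffer Items}

Each item is permanently labelled on arrival as a \emph{listed} item or a \emph{buffer} item. Winners and payments are computed from the listed items alone. The labels play no part in delivery: a winner may hold any item that she accepts. An item is \emph{free} if no winner, real or dummy, holds it. Set
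\[
M=\left\lceil\frac4\eps\ln\frac6\eps\right\rceil
\qquad\text{and}\qquad
\delta=\frac1{2M}.
\]

\begin{definition}
Order all the items that have arrived by decreasing quality, breaking ties by arrival time. The \emph{rank} of an item is its position in this order, starting from $1$. The \emph{reach} $R(w)$ of a winner $w$ is the number of these items that she accepts.
\end{definition}

Thus $w$ accepts exactly the items of rank at most $R(w)$. Both ranks and reaches grow as items arrive. The mechanism is shown in Auction~\ref{alg:buffer}.

\begin{algorithm}[ht]
\caption{The Buffer Pool Auction}\label{alg:buffer}
\begin{algorithmic}[1]
\State Collect the bids.
\For{$t=1,2,\dots$}
  \State Receive an item, which is initially free. Update all ranks and reaches.\label{line:rank}
  \State Toss an independent coin that shows heads with probability $\eps/2$.
  \If{heads, or for some $R\le t$ the top $R$ items include fewer than $\lfloor R/M\rfloor$ buffer items}\label{line:test}
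    \State Label the new item as a buffer item.
  \Else
    \State List the new item, and let $w$ be the new winner for the listed supply.
    \While{no free item has rank at most $R(w)$}\label{line:while}
      \State Among the ranks in $(\delta R(w),R(w)]$, pick an item whose holder $w'$ has largest reach.\label{line:pick}
      \State Move that item from $w'$ to $w$, and set $w\leftarrow w'$.
    \EndWhile
    \State Give $w$ a free item of rank at most $R(w)$.\label{line:free}
  \EndIf
  \State Set each account $P_i(t)$ to the VCG payment for the listed supply.
\EndFor
\end{algorithmic}
\end{algorithm}

A winner who finds no free item displaces a more flexible holder, who then looks for an item in turn. On line~\ref{line:pick} she ignores the best $\delta$ fraction of the items that she accepts, even if a very flexible winner holds one of them. This restriction is what allows the analysis to avoid any dependence on the number of items.

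\subsection{The Buffer Pool is Small and Well Spread}

The test on line~\ref{line:test} guarantees spare items at every level of quality. The coin tosses ensure that no particular item is likely to be forced into the pool.

\begin{lemma}\label{lem:pool}
The labels have the following properties.
\begin{enumerate}
\item[(i)] Once item $t$ is labelled, at most $R-\lfloor R/M\rfloor$ winners have reach at most $R$, for every $R\le t$.
\item[(ii)] Each item is listed with probability at least $1-\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show, by induction on $t$, that the top $R$ items include at least $\lfloor R/M\rfloor$ buffer items. If the new item is listed, line~\ref{line:test} has verified this. Suppose that it is a buffer item. If it is not among the top $R$, then the top $R$ are unchanged. Otherwise they consist of the new item and the former top $R-1$, and so include at least $1+\lfloor(R-1)/M\rfloor\ge\lfloor R/M\rfloor$ buffer items.

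The winners are feasible for the listed supply. So those of reach at most $R$ can be matched to distinct listed items among the top $R$. This proves (i).

For (ii), fix an item. Its coin shows heads with probability $\eps/2$. Suppose that the second condition on line~\ref{line:test} holds for some $R$, and let $j=\lfloor R/M\rfloor\ge1$. Then the top $jM$ items include fewer than $j$ buffer items. They also include at least $jM-1$ earlier items, and which items these are depends only on the arrival sequence. Fix $jM-1$ of them, and let $X_j$ be the number whose coins showed heads. We must have $X_j\le j-1$. By Markov's inequality,
\[
\Pr[X_j\le j-1]\le2^{j-1}\,\mathbb E\bigl[2^{-X_j}\bigr]
=2^{j-1}\Bigl(1-\frac\eps4\Bigr)^{jM-1}
\le\bigl(2e^{-\eps M/4}\bigr)^j\le\Bigl(\frac\eps3\Bigr)^j.
\]
The sum over $j\ge1$ is $\eps/(3-\eps)\le\eps/2$, which proves (ii).
\end{proof}

Next we describe one execution of lines~\ref{line:while}--\ref{line:free}, which we call a \emph{chain}. Let $w_0$ be the new winner, let $w_1,w_2,\dots$ be the successive displaced winners, and write $R_j=R(w_j)$. Let $r_j$ be the rank of the item that passes from $w_j$ to $w_{j-1}$. If the chain stops after $k$ displacements, let $r_{k+1}$ be the rank of the free item given to $w_k$. Ranks and reaches do not change during a chain.

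\begin{lemma}\label{lem:chain}
Every chain stops, and its winners are distinct. If it has $k$ displacements, then
\[
\delta R_{j-1}<r_j\le R_{j-1}<r_{j+1}
\qquad\text{and}\qquad
R_j>(1+\delta)R_{j-1}
\qquad\text{for }1\le j\le k.
\]
\end{lemma}
\begin{proof}
The bounds on $r_j$ hold by line~\ref{line:pick}. Consider the $j$th displacement, and write $R=R_{j-1}$ and $R^*=\max\{R,R_j\}$. There are $R-\lfloor\delta R\rfloor\ge1$ items with rank in $(\delta R,R]$, and none is free. Their holders and $w_{j-1}$ are distinct winners, all of reach at most $R^*$. As $1/M=2\delta$, Lemma~\ref{lem:pool}(i) gives
\[
R-\lfloor\delta R\rfloor+1\ \le\ R^*-\lfloor2\delta R^*\rfloor\ \le\ R^*-2\lfloor\delta R\rfloor.
\]
Hence $R^*\ge R+\lfloor\delta R\rfloor+1>(1+\delta)R$, and so $R_j=R^*>(1+\delta)R_{j-1}$. Since the reaches increase strictly, the winners are distinct and the chain stops.

It remains to show that $r_{j+1}>R_{j-1}$. If $j=k$, this holds because no item of rank at most $R_{k-1}$ was free. If $j<k$, then $w_{j+1}$ held the item of rank $r_{j+1}$ when $w_j$ was picked, and she has larger reach than $w_j$. Therefore $r_{j+1}\notin(\delta R_{j-1},R_{j-1}]$. But $r_{j+1}>\delta R_j>\delta R_{j-1}$, so $r_{j+1}>R_{j-1}$.
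\end{proof}

\subsection{The Buffer Pool Auction Makes Few Swaps}

A single chain can be long. However, each displaced winner moves to an item nearer the limit of what she accepts, and we can charge the chain to this progress.

\begin{definition}
The \emph{gap} of a winner of reach $R$ who holds the item of rank $r$ is $\lambda=\ln(R/r)\ge0$.
\end{definition}

Let $\eta=\ln(1+\delta)$ and $\Lambda=\ln(1/\delta)$. Since $\delta\le1/2$, we have $\eta\le\Lambda$ and $2\Lambda\ge1$. Define
\[
h(\lambda)=\eta+\min\{\lambda,2\Lambda\},\qquad
g(\lambda)=\ln\frac{h(\lambda)}\eta,\qquad
G=\ln\Bigl(1+\frac{2\Lambda}\eta\Bigr).
\]
The function $g$ is non-decreasing and takes values in $[0,G]$. The \emph{potential} $\Phi$ is the sum of $g(\lambda)$ over all winners who hold an item. It changes when ranks are updated and when a chain is executed. We consider these in turn.

\begin{lemma}\label{lem:arrival}
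Updating the ranks and reaches on line~\ref{line:rank} increases $\Phi$ by at most $2G$.
\end{lemma}
\begin{proof}
Let $p$ be the number of items ranked above the new item. Consider a winner who, before the update, has reach $R$ and holds the item of rank $r$. If she does not accept the new item, her gap is unchanged. If $r>p$, then both $r$ and $R$ increase by one, and her gap does not increase.

In the remaining case she accepts the new item and $r\le p\le R$. Only $R$ increases, so her gap $\lambda$ grows by $\ln(1+1/R)\le1/R$. To the right of $\lambda$ the slope of $g$ is at most $1/(\lambda+\eta)$. Also $R\lambda=R\ln(R/r)\ge R-r$. So her term of $\Phi$ increases by at most
\[
\frac1{R(\lambda+\eta)}\le\frac1{R-r+\eta R}\le\frac1{p-r+\eta p}.
\]
Different winners have different values of $r$. The term of the winner with $r=p$, if there is one, increases by at most $G$. The others together increase by at most
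\[
\sum_{d=1}^{p-1}\frac1{d+\eta p}\le\ln\Bigl(1+\frac1\eta\Bigr)\le G.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drop}
A chain with $k$ displacements increases $\Phi$ by at most $G-\frac{\ln2}2(k-1)$.
\end{lemma}
\begin{proof}
If $k=0$, then $\Phi$ gains a single term, which is at most $G$. So let $k\ge1$. For $1\le j\le k$, the gap of $w_j$ before the chain is $\lambda_j=\ln(R_j/r_j)$. For $0\le j\le k$, her gap after the chain is $\lambda'_j=\ln(R_j/r_{j+1})$. No other gap changes.

Fix $j$ with $1\le j\le k-1$. By Lemma~\ref{lem:chain}, $\ln(R_j/R_{j-1})$ exceeds $\eta$. It also exceeds $\lambda'_j$, because $r_{j+1}>R_{j-1}$. Hence
\[
\lambda_j=\lambda'_{j-1}+\ln\frac{R_j}{R_{j-1}}\ \ge\ \lambda'_{j-1}+\max\{\eta,\lambda'_j\}.
\]
The same lemma gives $r_j>\delta R_{j-1}$ and $r_{j+1}>\delta R_j$. Thus $\lambda'_{j-1}$ and $\lambda'_j$ are both less than $\Lambda$, and the right-hand side above is at most $2\Lambda$. It follows that
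\[
h(\lambda_j)\ \ge\ \eta+\lambda'_{j-1}+\max\{\eta,\lambda'_j\}
\ \ge\ h(\lambda'_{j-1})+\tfrac12h(\lambda'_j)
\ \ge\ \sqrt{2\,h(\lambda'_{j-1})\,h(\lambda'_j)},
\]
where the last step is the inequality of arithmetic and geometric means. Divide by $\eta$, take logarithms, and sum over $j$ to obtain
\[
\sum_{j=1}^{k-1}g(\lambda_j)\ \ge\ \frac{\ln2}2(k-1)+\sum_{j=0}^{k-1}g(\lambda'_j)-\frac{g(\lambda'_0)+g(\lambda'_{k-1})}2.
\]
This also holds for $k=1$, when both sides are zero. The last fraction is at most $G$. Finally, $g(\lambda'_k)\le g(\lambda_k)$ because $r_{k+1}>r_k$. Therefore
\[
\sum_{j=0}^kg(\lambda'_j)-\sum_{j=1}^kg(\lambda_j)\ \le\ G-\frac{\ln2}2(k-1).\qedhere
\]
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:buffer}
Let $0<\eps\le1/2$. Under sincere bidding, the buffer pool auction is $(1-\eps)$-efficient. For every outcome of the coins, the number of swaps in the first $t$ arrivals is at most
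\[
\bigl(1+9\ln(1+16M^2)\bigr)\,t=O\bigl(t\log(1/\eps)\bigr).
\]
\end{theorem}
\begin{proof}
Fix a matching of valuations to acceptable items among the first $t$, with total value $\OPT_t$. The valuations whose items are listed form a feasible set for the listed supply. By Lemma~\ref{lem:pool}(ii), its expected value is at least $(1-\eps)\OPT_t$. The winners for the listed supply are worth at least as much, and by Lemma~\ref{lem:chain} each of them holds an acceptable item. This proves the welfare guarantee.

Let $K$ be the total number of displacements up to time $t$. There are at most $K$ swaps and at most $t$ chains. The potential starts at zero and is never negative, so Lemmas~\ref{lem:arrival} and~\ref{lem:drop} give
\[
0\le\Phi\le3Gt-\frac{\ln2}2(K-t).
\]
Hence $K\le(1+6G/\ln2)\,t\le(1+9G)\,t$. Since $\eta\ge\delta/2$ and $\Lambda\le1/\delta$, we have $G\le\ln(1+4/\delta^2)=\ln(1+16M^2)$.
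\end{proof}

\section{The Swap Bounds are Tight up to a Constant Factor}\label{sec:lower}

One might expect swaps to be needed mainly because the seller does not know what will arrive next. In fact, foresight saves at most a constant factor in the worst case. We exhibit fixed instances on which every sequence of good allocations contains many swaps.

\subsection{The Bit-Reversal Market}

Let $N=2^m\le L$ with $m\ge1$, and let $D$ be a positive integer. We use only $N$ of the tiers, and in this section we number them $0,\dots,N-1$. For $0\le j<N$, let $\rev(j)$ be the number obtained by reversing the $m$ binary digits of $j$.

Bidder $j$ has tier $\rev(j)$. She values each of her first $D$ acceptable items at $N-j$, and further items at zero. The items arrive in batches numbered $0,\dots,N-1$, where batch $j$ consists of $D$ consecutive items of quality $N-1-\rev(j)$. The case $m=2$ and $D=1$ is Example~\ref{ex:four}.

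For $0\le b\le N$ and $0\le x\le N$, define
\[
\psi_b(x)=\#\{j<b:\rev(j)<x\}-\#\{j<b:N-1-\rev(j)<x\}.
\]
If the first $b$ bidders are fully served from the first $b$ batches, then the tiers below $x$ import $D\psi_b(x)$ items.

For $0\le e\le m$, a \emph{cell of level $e$} is an interval of tiers $[a,a+N/2^e)$, where $a$ is a multiple of $N/2^e$. There are $2^e$ such cells. When $e<m$, the \emph{midpoint} of the cell is $a+N/2^{e+1}$. The next lemma collects known properties of bit reversal; compare~\cite[Section~2]{ELPSW}.

\begin{lemma}\label{lem:rev}
Let $0\le b\le N$ and $0\le e\le m$.
\begin{enumerate}
\item[(i)] $\psi_b(x)\ge0$ for all $x$.
\item[(ii)] If $2^e$ divides $b$, then $\psi_b$ vanishes at every multiple of $N/2^e$.
\item[(iii)] If $e<m$ and $b$ is an odd multiple of $2^e$, then $\psi_b$ equals $1$ at the midpoint of every cell of level $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
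Consider a block of indices $b_0,\dots,b_0+2^e-1$, where $2^e$ divides $b_0$. The last $e$ digits of these indices take every possible value once. So each cell of level $e$ contains exactly one bidder of the block, at offset $\rev(b_0)$ from the bottom of the cell. It also contains exactly one batch of the block, at offset $N/2^e-1-\rev(b_0)$. The block therefore contributes zero to $\psi$ at every multiple of $N/2^e$. This proves (ii).

Suppose further that $e<m$ and that $2^{e+1}$ divides $b_0$. Then $\rev(b_0)<N/2^{e+1}$, so in each cell the bidder lies in the lower half and the batch in the upper half. The contribution of such a block is non-negative everywhere, and equals $1$ at each midpoint.

For $b<N$, the binary expansion of $b$ partitions $\{0,\dots,b-1\}$ into blocks of this second kind. For $b=N$, part (ii) gives $\psi_b=0$. This proves (i). For (iii), note that $\psi_{b-2^e}$ vanishes at the midpoints by (ii), and add the block that starts at $b_0=b-2^e$.
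\end{proof}

\subsection{Counting the Forced Swaps}

The lemma says that, at regular intervals, the lower half of a cell must borrow items from the upper half and then return them. We now count these returns.

\begin{theorem}\label{thm:lower}
Let $\eps\ge0$. Consider any $(1-\eps)$-efficient allocation rule, which may be randomized and may know the whole instance in advance. On the bit-reversal market, with $q=DN$ items, its expected number of swaps is at least
\[
(1-4\eps N^2)\,\frac{qm}2.
\]
\end{theorem}
\begin{proof}
Consider the allocation after $b$ batches. The $bD$ highest valuations are those of the bidders $j<b$, and they are feasible by Lemma~\ref{lem:rev}(i). So they attain the optimal welfare, which is at most $DN^2$.

Let $y_j$ be the number of acceptable items held by bidder $j$, capped at $D$. Define the \emph{shortfall} $\mu_b=\sum_{j<b}(D-y_j)$. The bidders $j\ge b$ hold at most $\mu_b$ items, each worth at most $N-b$ to them. Each unit of shortfall costs at least $N-b+1$. So the welfare is at least $\mu_b$ below the optimum, and
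\begin{equation}\label{eq:short}
\mathbb E[\mu_b]\le\eps DN^2.
\end{equation}

Call a bidder together with an item that she holds a \emph{pair}. A pair \emph{crosses} $x$ if the tier of the bidder is less than $x$ and the quality of the item is at least $x$. Let $X_b(x)$ be the number of pairs that cross $x$ after $b$ batches. We claim that
\begin{equation}\label{eq:cross}
D\psi_b(x)-\mu_b\ \le\ X_b(x)\ \le\ D\psi_b(x)+\mu_b.
\end{equation}
Suppose that $\alpha$ of the first $b$ bidders and $\beta$ of the first $b$ batches lie below $x$, so that $\psi_b(x)=\alpha-\beta$. Those $\alpha$ bidders hold at least $\alpha D-\mu_b$ items, of which at most $\beta D$ have quality below $x$. This gives the lower bound. There are $(b-\beta)D$ items of quality at least $x$, and the other $b-\alpha$ bidders hold at least $(b-\alpha)D-\mu_b$ of them. This gives the upper bound.

Now fix a level $e<m$, an odd multiple $b<N$ of $2^e$, and a cell $[a,a')$ of level $e$ with midpoint $z$. Say that a pair \emph{straddles} the cell if it crosses $z$ but crosses neither $a$ nor $a'$. By Lemma~\ref{lem:rev},
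\[
\psi_b(z)=1,\qquad\psi_b(a)=\psi_b(a')=0,\qquad\psi_{b+2^e}(z)=0.
\]
By~\eqref{eq:cross}, at least $D-3\mu_b$ pairs straddle the cell after $b$ batches, and at most $\mu_{b+2^e}$ pairs do so after $b+2^e$ batches. Hence at least $D-3\mu_b-\mu_{b+2^e}$ straddling pairs are broken in between, and each break is a swap. By~\eqref{eq:short}, this is at least $D(1-4\eps N^2)$ swaps in expectation.

No swap is counted twice. A pair can straddle only the smallest cell that contains both its bidder and its item, and for a fixed cell the periods $(b,b+2^e]$ are disjoint. Each of the $m$ levels has $2^e$ cells and $N/2^{e+1}$ choices of $b$. Summing over these $mN/2$ choices proves the theorem.
\end{proof}

Since $D$ is arbitrary, the bound holds on arbitrarily long sequences. In particular, it cannot be absorbed into a start-up cost that depends only on $L$ and $\eps$.

\begin{corollary}\label{cor:tight}
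Let $\kappa(L,\eps)$ be the infimum of the numbers $\kappa$ for which some $(1-\eps)$-efficient online rule makes at most $\kappa t$ swaps in expectation in the first $t$ arrivals, for every $t$ and every instance with $L$ tiers. Then
\[
\tfrac12\lfloor\log_2L\rfloor\le\kappa(L,0)\le\lceil\log_2L\rceil,
\]
and, for $0<\eps\le1/32$,
\[
\kappa(L,\eps)=\Theta\bigl(\log\min\{L,1/\eps\}\bigr).
\]
\end{corollary}
\begin{proof}
The upper bounds follow by using the better of Theorems~\ref{thm:dyadic} and~\ref{thm:buffer}. For $\eps=0$, apply Theorem~\ref{thm:lower} with $m=\lfloor\log_2L\rfloor$. For $0<\eps\le1/32$, take the largest $m$ with $2^m\le\min\{L,(8\eps)^{-1/2}\}$. Then $m\ge1$ and $4\eps N^2\le1/2$, so $\kappa(L,\eps)\ge m/4=\Omega(\log\min\{L,1/\eps\})$.
\end{proof}

When $L$ is a power of two, the bounds on $\kappa(L,0)$ differ by a factor of two. We have not determined the exact constant.

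\section{Incentives in the Two Auctions}\label{sec:incentives}

It remains to verify that bidders report sincerely. Let $S$ be the supply used for pricing at time $t$. It consists of all the items in Auction~\ref{alg:dyadic}, and of the listed items in Auction~\ref{alg:buffer}. In both cases $S$ is independent of the bids. The account of bidder $i$ is her VCG payment
\[
P_i(t)=V_{-i}-B_{-i}.
\]
Here $V_{-i}$ is the largest reported welfare that the other bidders could obtain from $S$ in her absence, and $B_{-i}$ is the total reported value of their winners.

\begin{theorem}\label{thm:truthful}
Both auctions are truthful. At every time, accounts are non-negative and a sincere bidder has non-negative utility. If tiers are private and reported with the bids, then the dyadic swap auction remains truthful. The buffer pool auction remains truthful provided that bidders cannot understate their tiers.
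\end{theorem}
\begin{proof}
Fix $t$, the arrival sequence, the coins, and the reports of all bidders other than $i$. Let $V$ be the optimal welfare from $S$, computed with the true type of bidder $i$ and the reports of the others. If her bundle has true value $v$, then her utility is $v+B_{-i}-V_{-i}$. She cannot affect $V_{-i}$, and sincere bidding gives $v+B_{-i}=V$. So it suffices to show that $v+B_{-i}\le V$ after any permitted report.

In Auction~\ref{alg:dyadic}, the bundles delivered form an allocation of $S$. Its welfare, computed in the same way as $V$, is $v+B_{-i}$. So the inequality holds whatever tier and valuations she reports.

In Auction~\ref{alg:buffer}, the quantities delivered can be supplied from $S$ under the reported tiers. If her reported tier is at least her true tier, then they can also be supplied from $S$ under her true tier. She accepts every item she receives, so $v$ depends only on her quantity. Again $v+B_{-i}\le V$.

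Finally, $B_{-i}\le V_{-i}\le V$. Thus her account and her sincere utility $V-V_{-i}$ are non-negative.
\end{proof}

The proviso appears because a bidder who understates her tier might be handed a buffer item that she can use, while paying for a lower quality. It can be dropped if each delivered item is certified only at the tier that its holder declared. An understating bidder then receives nothing of value to her.

Since the theorem holds at every time separately, a bidder needs no forecast of the future supply. Sincere bidding also maximizes any fixed non-negatively weighted sum of her utilities at different times.

\end{document}
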